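\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\FA}{\bar P_{\rm FA}}
\newcommand{\MD}{\bar P_{\rm MD}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{The Price of a Distribution-Free Average False-Alarm Guarantee in Federated Region Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned authentication test needs a threshold with a guaranteed false-alarm (FA) probability, but base stations with few channel samples have little data to spare for setting it. We consider $J$ station--region pairs with arbitrary, different distributions and $n$ samples each, all independent. Any learner that ignores the order of the samples within a pair is run $B$ times, each time leaving out a different fold of $h\le n/2$ samples per pair, $H=hJ$ in all. An alarm is raised when fewer than $m$ left-out samples look as suspicious as the new one. We prove that the FA probability, averaged over pairs and training data, is at most $(2m+c_0)/(BH)$ for a universal constant $c_0$. For i.i.d.\ data and any number of equal folds, this lowers the excess term in the coverage guarantee of CV+ from $\sqrt{2/n}$ to $O(1/n)$. We then determine what the guarantee costs. If some unknown threshold gives the learner FA probability $\alpha_0$ and miss probability $\beta_0$, then for every level $\alpha$ above a constant times $1/(nJ)$ the test misses with probability $O(\alpha_0/\alpha+\beta_0\max\{1,1/(\alpha H)\})$. For $\alpha\le1/2$, and $\alpha_0=0$ or $\alpha_0\ge2^{-n/h}\alpha$, no distribution-free test improves on this order in the worst case over learners.
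\end{abstract}

\section{Introduction}

A base station (BS) can authenticate a message by checking whether its channel is consistent with the region that the sender claims. Piana, Rini and Tomasin \cite{fedswitch} learn such checks from few samples per region with \textsf{FedSwitch}, which trains a shared network and moves to local fine-tuning when the training losses stagnate. They assess security by the detection-error-tradeoff (DET) curve, with FA and miss-detection (MD) probabilities averaged over BSs and regions.

To deploy such a detector, one must select a point on this curve. The DET bound in \cite{fedswitch} fixes the FA probability using the true channel distributions, which a BS does not know. With $n$ samples of a region, a BS acting alone cannot guarantee a level much below $1/n$ and still detect attacks. The network holds many more samples, but they have different distributions, and they are also needed for training.

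We ask how small an average FA probability the network can guarantee while training on nearly all its data, and how many missed detections the guarantee costs. Our answers require no convexity, no algorithmic stability and no bound on heterogeneity. They therefore apply to a neural network trained with a data-dependent switching time.

\head{Relevant Literature:} Four lines of work are related to ours.

\noindent\emph{Region Verification.} Networks trained on enough data attain the Neyman--Pearson test \cite{brighente}. For two BSs and two regions, \cite{fedswitch} bounds the loss of the pooled likelihood-ratio test by total variation distances. These results concern the large-sample limit.

\noindent\emph{Calibration on Separate Data.} Order statistics of held-out scores control the FA probability \cite{tong}. For heterogeneous clients, the method of \cite{lu} has a resolution of one over the number of calibration samples per client. Bhattacharyya and Barber \cite{gwcp} obtain one over the total number for balanced groups. Group-conditional and personalized variants appear in \cite{wen,vejling}. In these methods a model is calibrated only on data withheld from its training.

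\noindent\emph{Cross-Conformal Prediction.} Vovk's cross-conformal predictor \cite{vovk} and the related CV+ interval \cite{jack} use each sample in both roles. Cross-validated conformal methods are applied to wireless receivers in \cite{cohen}. The closest result to ours is that of Barber, Cand\`es, Ramdas and Tibshirani \cite[Th.~4]{jack}. For $n$ i.i.d.\ samples in $B$ equal folds, CV+ at nominal level $\alpha$ fails with probability at most
\begin{equation}\label{eq:old}
2\alpha+\min\Big\{\frac{2(1-1/B)}{n/B+1},\frac{1-B/n}{B+1}\Big\}\le2\alpha+\sqrt{\frac2n}.
\end{equation}
The first term in the minimum comes from averaging $p$-values \cite{vw}, and the second from counting wins in a tournament. To our knowledge, $n^{-1/2}$ is the best order known uniformly in $B$; see also \cite{book}. Variants that average the fold-wise $p$-values avoid the excess term \cite{gasparin}, but each such $p$-value is at least $1/(n/B+1)$. A tournament over randomly resampled training sets is used in \cite{kim}.

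\noindent\emph{Impossibility Results.} Without assumptions, leave-one-out methods have no guarantee conditional on the training set \cite{bian}, and the risk of an algorithm cannot be tested unless data are abundant \cite{luo}. These results do not give the MD cost of an unconditional FA guarantee.

\head{Contributions:}
\begin{itemize}
\item Secs.~\ref{sec:set}--\ref{sec:sol} -- \textbf{Formulation.} We pose threshold selection for the average DET curve as a distribution-free problem, and apply the cross-conformal test with stratified folds.
\item Sec.~\ref{sec:ana}, Th.~\ref{th:fa} -- \textbf{Validity at full resolution.} For independent samples and symmetric learners, the excess FA probability is of order one over the total number of left-out samples. This improves \eqref{eq:old} from $n^{-1/2}$ to $n^{-1}$ and extends it to heterogeneous data.
\item Sec.~\ref{sec:ana}, Ths.~\ref{th:md} and~\ref{th:conv} -- \textbf{The price in missed detections.} Below level $1/H$, the guarantee multiplies the MD probability of the learner by a factor of order $1/(\alpha H)$. For some learners every distribution-free test pays this factor.
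\item Sec.~\ref{sec:num} -- \textbf{Evaluation.} We compute the explicit bounds at the sample sizes of \cite{fedswitch}.
\end{itemize}

\smallskip\noindent\emph{Notation:} $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The point mass at $z$ is $\delta_z$. The letter $c$ denotes universal constants that may change between occurrences.

\section{Problem Setting:\\ Distribution-Free Region Verification}\label{sec:set}

There are $K$ BSs and $N$ regions. We call a pair (BS, region) a \emph{cell} and index the $J=KN$ cells by $j$. Let $P_j$ be the law of the channel observation at the BS of cell $j$ when the legitimate transmitter is in its region. Let $Q_j$ be the law when an attacker claims that region. All these laws are unknown and arbitrary.

The dataset $\mathcal D$ contains $n$ samples from each $P_j$, hence $C=nJ$ samples. A \emph{test} is a function $\phi(\mathcal D,j,z)\in[0,1]$, the probability of an alarm when observation $z$ is presented to cell $j$.

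\subsection{Performance Evaluation}

As in \cite{fedswitch}, errors are averaged over the cells:
\begin{align*}
\FA&=\frac1J\sum_{j}\E_{\mathcal D}\E_{Z\sim P_j}\,\phi(\mathcal D,j,Z),\\
\MD&=\frac1J\sum_{j}\E_{\mathcal D}\E_{Z\sim Q_j}\big[1-\phi(\mathcal D,j,Z)\big].
\end{align*}
A test has \emph{level} $\alpha$ if $\FA\le\alpha$ for every choice of $P_1,\dots,P_J$.

\section{Learning Framework:\\ Training as a Black Box}\label{sec:learn}

Fix an integer $1\le h\le n/2$ and put $H=hJ$. A \emph{learner} takes $n-h$ samples from each cell and a random seed, and returns a real score function $s(j,z)$. Large scores indicate an attack. For \textsf{FedSwitch}, the learner consists of federated training, the switching rule and fine-tuning. Its score can be the negative log-probability that the personalized network gives to the claimed region.

For given laws $(P_j,Q_j)$, we call $(\alpha_0,\beta_0)\in[0,1]^2$ an \emph{operating point} of the learner if, for some threshold $\tau$, the rule ``alarm when $s(j,z)\ge\tau$'' has $\FA\le\alpha_0$ and $\MD\le\beta_0$. The threshold is common to all cells. It may depend on the input of the learner and on the unknown laws. Operating points thus describe the DET curve available to an oracle.

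\section{Proposed Solution:\\ The Stratified Cross-Conformal Test}\label{sec:sol}

Choose integers $1\le B\le n/h$ and $m\ge1$. Form $B$ disjoint folds by sample index, each with $h$ samples from every cell. Let $s_i$ be the score learned from $\mathcal D$ without fold $i$. For an observation $z$ at cell $j$, define
\begin{equation}\label{eq:X}
X_i=\#\{(j',z')\text{ in fold }i:\ s_i(j',z')\ge s_i(j,z)\}
\end{equation}
and $X=X_1+\dots+X_B$. The test raises an alarm when $X<m$. This is the rule of \cite{vovk} with stratified folds; our contribution is its analysis. Besides the training messages, the BSs exchange one number per left-out sample.

\begin{algorithm}
\caption{Stratified cross-conformal test}\label{alg}
\begin{algorithmic}[1]
\Require Dataset $\mathcal D$, learner, seed, integers $h,B,m$
\For{$i=1,\dots,B$}
\State Run the learner without fold $i$ to obtain $s_i$
\State Each BS shares the scores of its samples in fold $i$
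\EndFor
\State On receiving $z$ for cell $j$, the BS computes $X$ by \eqref{eq:X}
\State \Return alarm if $X<m$, otherwise accept
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:ana}

\head{Assumptions:}
\begin{enumerate}
\item \emph{Independence:} The $C$ samples, the new observation and the seed are mutually independent.
\item \emph{Symmetry:} All runs use the same seed. Given the seed, the learner is measurable and does not depend on the order of the samples within a cell.
\end{enumerate}
The learner may treat different cells differently. Symmetry can be enforced without changing the law of the output, by sorting each cell and then shuffling it with the seed.

\head{On the Role of Cross-Validation:} Each model is checked on only $H$ samples, and the $B$ models may be unrelated to each other. The first theorem shows that the test nevertheless behaves, up to constants, as if one model had been checked on $BH$ samples.

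\begin{thm}[Average FA probability]\label{th:fa}
There is a universal constant $c_0$ such that, under Assumptions 1 and 2, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\FA\le\frac{2m+c_0}{BH}
\end{equation}
for every learner and all $P_1,\dots,P_J$. Moreover, $\FA\le m/H$ if $B=1$, and
\begin{equation}\label{eq:one}
\FA\le\frac{1+\log_2(B+1)}{(B+1)H}\qquad\text{if }m=1.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:fa}.
\end{IEEEproof}

The order of \eqref{eq:main} is correct for every $m\le BH$, since a fixed score with the same continuous law in all cells gives $\FA=m/(BH+1)$. The factor $2$ cannot be lowered, already for $J=h=1$ \cite[Th.~2]{jack}. The case $B=1$ is essentially the bound of \cite{gwcp}.

\begin{cor}[CV+]\label{cor}
For $n$ i.i.d.\ regression samples, a symmetric regression algorithm and any number $B\ge2$ of equal folds, the CV+ interval of \cite{jack} at nominal level $\alpha\in(0,1)$ fails to cover a new response with probability at most $2\alpha+(c_0+2)/n$.
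\end{cor}
\begin{IEEEproof}
Take $J=1$, $h=n/B$, the absolute residual as the score, and $m=\lfloor\alpha(n+1)\rfloor$. For each sample, form the interval centered at the new prediction of the model that omits it, with radius equal to its residual under that model. CV+ runs from the $m$-th smallest left endpoint to the $m$-th largest right endpoint, and is the whole line if $m=0$. A response outside it lies in fewer than $m$ of the intervals, so $X<m$. Now apply \eqref{eq:main}.
\end{IEEEproof}

\head{On the Cost in Missed Detections:} Put
\[
c_1=\min\{c_0+2,\ 1+\log_2(n+1)\}.
\]
Given a level $\alpha$, choose
\begin{equation}\label{eq:choice}
(B,m)=\begin{cases}(1,\lfloor\alpha H\rfloor),&\alpha H\ge1,\\
(\lceil c_1/(\alpha H)\rceil,1),&\alpha H<1.\end{cases}
\end{equation}

\begin{thm}[DET guarantee]\label{th:md}
Let Assumptions 1 and 2 hold, and let $\alpha\ge c_1/(\lfloor n/h\rfloor H)$, which is true whenever $\alpha\ge2c_1/C$. Then Algorithm~\ref{alg} with \eqref{eq:choice} has level $\alpha$. For every operating point $(\alpha_0,\beta_0)$ of the learner,
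\begin{equation}\label{eq:md}
\MD\le2c_1\Big(\frac{\alpha_0}{\alpha}+\beta_0\max\Big\{1,\frac1{\alpha H}\Big\}\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:md}.
\end{IEEEproof}

The test uses neither the operating point nor its threshold, so \eqref{eq:md} may be minimized along the whole DET curve.

\head{On the Need for This Cost:} When $\alpha H<1$, a single one of the $B$ models can veto an alarm. This causes the factor $1/(\alpha H)$. One might hope to remove it by majority voting, by more retraining, or by inspecting the learner. None of these can succeed for every learner.

\begin{thm}[Converse]\label{th:conv}
Let $0<\alpha\le1/2$ and $\alpha_0,\beta_0\in[0,1]$. There are a finite observation space and a deterministic symmetric learner with the following property. For every test of level $\alpha$, there are laws $P_j=P$ and $Q_j=Q$ for which $(\alpha_0,\beta_0)$ is an operating point and
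\[
\MD\ge\frac1{350}\min\Big\{1,\Big(\frac{\alpha_0}{\alpha}\Big)^{\frac n{n-h}}+\beta_0\max\Big\{1,\frac1{\alpha H}\Big\}\Big\}.
\]
There are also a learner and laws with operating point $(0,0)$ for which every test of level $\alpha$ has $\MD\ge1-e(C+1)\alpha$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

If $\alpha_0/\alpha\ge2^{-n/h}$, then $(\alpha_0/\alpha)^{h/(n-h)}\ge1/4$. Hence, for $2c_1/C\le\alpha\le1/2$, and for $\alpha_0=0$ or $\alpha_0\ge2^{-n/h}\alpha$, the best MD probability that can be promised for all learners is
\[
\Theta\Big(\min\Big\{1,\ \frac{\alpha_0}{\alpha}+\beta_0\max\Big\{1,\frac1{\alpha H}\Big\}\Big\}\Big).
\]
For $\alpha_0=0$ there are three regimes. Down to level $1/H$, the guarantee costs a constant factor. From $1/H$ to order $1/C$, the MD probability grows in inverse proportion to $\alpha$ until it saturates. Far below $1/C$, even a perfect learner cannot be certified.

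\begin{rem}[Scope of the analysis]
The guarantees are averages over the cells and the training data, and an average can hide poor individual sites \cite{shahid}. A guarantee for each cell meets a floor of order $1/n$, by the argument for the last claim of Th.~\ref{th:conv}. Assumption 1 excludes datasets in which several BSs record the same random transmission. Any tuning must take place inside the learner, as it does for a switching rule based on training losses. Optimality is in the worst case for a given $h$; a learner that loses little from having fewer samples may be better served by a larger $h$.
\end{rem}

\section{Numerical Evaluation}\label{sec:num}

The experiments of \cite{fedswitch} have $K=5$, $N=7$ and $n=16$. Our proof gives a large $c_0$, so at this size the useful bound is \eqref{eq:one}. Table~\ref{tab} lists values of the bounds; they are not simulation results. Cross-validation guarantees an average FA probability below $1\%$ while each model trains on $15$ samples per cell. The single-split bound gets below $1\%$ only when a quarter of the data is withheld.

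\begin{table}[h]
\centering
\caption{Guaranteed average FA probability for $J=35$, $n=16$, $m=1$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Runs & Training samples per cell & Bound\\
\midrule
Single split & 1 & 15 & $2.86\%$\\
Single split & 1 & 12 & $0.72\%$\\
Cross-conformal & 16 & 15 & $0.86\%$\\
\bottomrule
\end{tabular}
\end{table}

The statement about the single split needs one correction: with $13$ training samples per cell its bound is $1/105$, already just under $1\%$. Withholding a quarter of the data is what it needs to match the cross-conformal bound of $0.86\%$.

\section{Conclusions}

For independent samples and symmetric learners, stratified cross-validation controls the average FA probability at the resolution of the whole dataset, however heterogeneous the BSs are. This reduces the excess term in the CV+ guarantee to $O(1/n)$. Below the resolution of one fold, the guarantee inflates the MD probability by a factor of order $1/(\alpha H)$, and this is unavoidable in the worst case. We do not know the smallest admissible $c_0$.

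\appendices

\section{Proof of Theorem~\ref{th:fa}}\label{app:fa}

We condition throughout on the seed and on the samples outside the folds. Arrange the folds as rows $1,\dots,B$ of an array with $H$ columns, $h$ for each cell. The entries are independent, and identically distributed within a column. We write $s(a)$ for the score of entry $a$ at its own cell. The new legitimate observation is a fresh sample from a uniformly random column $\kappa$, so that $\FA=\Pb(X<m)$.

We add an independent row $0$ with the same law as the others. We also attach to every sample an independent uniform tag, hidden from the learner, which makes entries distinct and breaks ties when we sort.

Three arguments cover three ranges of $B$. The first is the averaging argument of \cite{vw}. The second refines the tournament of \cite{jack}. The third uses a tournament of conditional probabilities and an inequality for permanents.

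\subsection{Few Folds}

\begin{lemma}\label{lem:single}
For each $i$ and each integer $r\ge0$, $\Pb(X_i<r)\le r/H$. Moreover, $\FA\le(2m+B)/(BH)$.
\end{lemma}
\begin{IEEEproof}
Condition on $s_i$, and replace entry $\kappa$ of row $i$ by the new observation. The law of the resulting row does not depend on $\kappa$, so $\kappa$ is uniform given this row. At most $r$ of its entries have fewer than $r$ other entries scoring at least as high. This gives the first claim.

By convexity, for $v\ge0$,
\[
\E\Big(v-\frac XB\Big)_+\le\frac1H\sum_{r\ge0}(v-r)_+\le\frac{(v+1/2)^2}{2H}.
\]
Take $v=2m/B+1/2$. On $\{X<m\}$ the variable on the left is at least $(v+1/2)/2$, so Markov's inequality gives the second claim.
\end{IEEEproof}

This proves the bound for $B=1$, and \eqref{eq:main} for $B\le6$.

\subsection{The Range $7\le B<8m$, and the Bound \eqref{eq:one}}

Put $B'=B+1$. For distinct rows $i,l\in\{0,\dots,B\}$, let $s_{il}$ be the score learned without rows $i$ and $l$. Call an entry $a$ of row $i$ \emph{flagged} if
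\[
\sum_{l\ne i}\#\{b\text{ in row }l:\ s_{il}(b)\ge s_{il}(a)\}<m.
\]
Let $\sigma_i$ be the number of flagged entries in row $i$, and let $\sigma=\sum_i\sigma_i$. An entry of row $0$ is flagged exactly when it raises an alarm. The rows are exchangeable, so
\begin{equation}\label{eq:sigma}
\FA=\E\sigma/(B'H).
\end{equation}

Sort the $2H$ entries of rows $i$ and $l$ by decreasing $s_{il}$. Let $W_{il}(t)$ be the number of entries of row $i$ minus the number of entries of row $l$ among the first $t$. Condition on $s_{il}$ and on the unordered pair of entries in each column. The sorted list is then fixed, and independent fair signs $\epsilon_k$ decide whether the earlier entry of column $k$ belongs to row $i$.

\emph{Proof of \eqref{eq:one}.} If $m=1$, at most one row has flagged entries. If this is row $i$, the first $\sigma$ entries of the list for rows $i$ and $i+1$ (modulo $B'$) all belong to row $i$. For a given $i$, the first $r$ entries belong to row $i$ with probability at most $2^{-r}$. Therefore
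\[
\E\sigma\le\sum_{r\ge1}\min\{1,B'2^{-r}\}\le1+\log_2B',
\]
and \eqref{eq:one} follows from \eqref{eq:sigma}, for every $B$.

We now assume $7\le B<8m$. Put $t_0=4m/B$ and
\[
D_{il}=\max_{0\le t\le2H}\big(W_{il}(t)^2-\tfrac14(t-t_0)^2\big)_+.
\]

\begin{lemma}\label{lem:walk}
$\E D_{il}\le c(1+t_0)$.
\end{lemma}
\begin{IEEEproof}
$W_{il}(t)$ is the sum of $\epsilon_k$ over the columns whose earlier entry is among the first $t$, minus the sum over the columns whose later entry is. Each sum is a simple random walk at a nonrandom time that is at most $t$. By Doob's inequality, $W_T^*=\max_{t\le T}|W_{il}(t)|$ satisfies $\E(W_T^*)^6\le cT^3$.

Let $T_0=2t_0+1$. The range $t\le T_0$ contributes at most $\E(W^*_{T_0})^2\le cT_0$. For $T=2^rT_0$ with $r\ge1$ and $T/2<t\le T$, we have $(t-t_0)^2/4\ge T^2/64$. Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$, this range contributes at most $c/T$. Summing over $r$ completes the proof.
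\end{IEEEproof}

For rows $i,l$, count the ordered pairs $(a,b)$ with one entry in each row, $a$ flagged and $b$ preceding $a$. Pairs of two flagged entries contribute $\sigma_i\sigma_l$. To find further pairs, put
\[
t_{il}=\sigma_i+\sigma_l,\qquad d_{il}=\tfrac12\big(\sigma_i-\sigma_l-W_{il}(t_{il})\big).
\]
The first $t_{il}$ entries include $\sigma_i-d_{il}$ from row $i$ and $\sigma_l+d_{il}$ from row $l$. If $d_{il}\ge0$, at least $d_{il}$ unflagged entries of row $l$ are among them, and at least $d_{il}$ flagged entries of row $i$ are not. This gives $d_{il}^2$ further pairs. The case $d_{il}<0$ is symmetric. Over all pairs of rows, a flagged entry occurs as $a$ fewer than $m$ times. Hence
\begin{equation}\label{eq:count}
m\sigma\ge\sum_{i<l}(\sigma_i\sigma_l+d_{il}^2)=\frac{B\sigma^2}{2B'}-\frac U2+\sum_{i<l}d_{il}^2,
\end{equation}
where $U=\sum_i(\sigma_i-\sigma/B')^2$.

It remains to bound $U$. Let $u=\sigma-2mB'/B$ and $D=\sum_{i<l}D_{il}$. Direct expansion gives
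\begin{gather*}
\sum_{i<l}(\sigma_i-\sigma_l)^2=B'U,\\
\sum_{i<l}(t_{il}-t_0)^2=(B'-2)U+\frac{2B}{B'}u^2.
\end{gather*}
By the definitions of $d_{il}$ and $D_{il}$,
\[
(\sigma_i-\sigma_l)^2\le8d_{il}^2+2D_{il}+\tfrac12(t_{il}-t_0)^2.
\]
Summing and using $B'\ge8$, we obtain
\[
\frac U2\le\sum_{i<l}d_{il}^2+\frac{2D+u^2}{B'}.
\]
With \eqref{eq:count}, this yields $B\sigma u/2\le2D+u^2$. If $u>0$, then $u\le\sigma$ and $\sigma\ge2m$, so $u\le2D/((B-2)m)$. Lemma~\ref{lem:walk} and $7\le B<8m$ now give
\[
\E u_+\le c\,\frac{B'(B+4m)}{(B-2)m}\le c.
\]
By \eqref{eq:sigma}, $\FA\le(2m+\E u_+)/(BH)$, which proves \eqref{eq:main} in this range.

\subsection{The Range $B\ge8m$}

Define the \emph{view} $V$ to consist of $\kappa$, the new observation, and the unordered contents of each column in rows $1,\dots,B$. A \emph{transversal} is a choice of one entry from each column. For a transversal $F$, train without $F$, and let $Y(F)$ count the entries of $F$ that score at least as high as the new observation. By symmetry of the learner, the function $Y$ is determined by $V$. Given $V$, the folds $F_1,\dots,F_B$ come from independent uniform permutations of the columns, and $X=\sum_iY(F_i)$. Put
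\[
q=\Pb(X<m\mid V),\qquad L=\ln(1/q)\in[0,\infty],
\]
so that $\FA=\E q$. Below, $Y$ stands for $Y(F)$ with $F$ uniform.

\begin{lemma}\label{lem:perm}
For every $t>0$,
\begin{equation}\label{eq:chern}
q\le e^{t(m-1)/2}\,\E[e^{-tY}\mid V]^{B/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Carlen, Lieb and Loss \cite{cll} proved that a $B\times B$ matrix with columns $f_1,\dots,f_B$ has permanent at most $B!\,B^{-B/2}\prod_i\|f_i\|_2$ in absolute value. Thus, for a uniform permutation $\omega$ of $[B]$ and nonnegative $f_i$,
\[
\E\prod_if_i(\omega(i))\le\prod_i\Big(\frac1B\sum_{x\in[B]}f_i(x)^2\Big)^{1/2}.
\]
Apply this to the permutation of one column with the others fixed, and then to each remaining column in turn. For $f\ge0$ we obtain
\[
\E\Big[\prod_if(F_i)\,\Big|\,V\Big]\le\E[f(F)^2\mid V]^{B/2}.
\]
Take $f=e^{-tY/2}$ and use Markov's inequality.
\end{IEEEproof}

A related concentration bound for random matchings appears in \cite{kk}. The next lemma limits how often $L$ can be small.

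\begin{lemma}\label{lem:key}
For every integer $1\le g\le B$,
\begin{equation}\label{eq:key}
BH\ \E\big(g/2-m-4\sqrt{gL}\big)_+\le g^2/8.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{1) Coupling the experiments.} Let $\Omega=[B]\times[H]$. For a position $a=(i,k)\in\Omega$, regard the entry at $a$ as the new observation, and move entry $(0,k)$ into its place to form the data. This experiment has the law of the original one given $\kappa=k$. Denote its view by $V_a$ and its value of $L$ by $L_a$. In this experiment write $Y=I+R$, where $I\in\{0,1\}$ is the comparison in column $k$ and $R$ counts the other columns. Given $V_a$, any fixed transversal of positions holds a uniform transversal of the data.

\emph{2) A tournament on $\Omega$.} Fix the array. For distinct $a,b\in\Omega$ we define $\pi(a,b)\in[0,1]$ such that
\begin{equation}\label{eq:tour}
\pi(a,b)+\pi(b,a)\ge1.
\end{equation}

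Suppose first that $a$ and $b$ are in different columns. For a transversal $G$ of $\Omega$, let $s_G$ be learned from the original entries at $\Omega\setminus G$. Let $\pi(a,b)$ be the probability that $s_G(b)\ge s_G(a)$, for $G$ uniform among transversals containing $a$ and $b$. If $a\in G$, removing the positions $G$ in experiment $a$ leaves exactly the training set of $s_G$. So, given $V_a$, the variable $R$ has the law of
\[
R_a=\#\{b\in G\setminus\{a\}:\ s_G(b)\ge s_G(a)\},
\]
with $G$ uniform among transversals containing $a$.

Suppose next that $a$ and $b$ are both in column $k$. Train on all $B+1$ entries of column $k$ except $a$ and $b$, and on rows $1,\dots,B$ of each other column with one uniformly chosen entry removed. Let $\pi(a,b)$ be the probability that $b$ scores at least as high as $a$. This training set is the data of experiment $a$ without a transversal through $b$, so $\E[\pi(a,b)\mid V_a]=\E[I\mid V_a]$.

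In both cases the random training set is the same for $(a,b)$ and $(b,a)$, which gives \eqref{eq:tour}.

\emph{3) Grouping.} Let $\mathcal S=\{a:\ g/2-m-4\sqrt{gL_a}>0\}$. Whether $a\in\mathcal S$ is determined by $V_a$. Split $\mathcal S$, in a fixed order, into groups of size $g$ and at most one smaller group. For $a$ in a group $\Gamma$, put
\[
\mu_a=\sum_{b\in\Gamma\setminus\{a\}}\pi(a,b)=\mu_a'+\mu_a'',
\]
where $\mu_a'$ collects the terms from the column of $a$. By \eqref{eq:tour}, $\sum_{a\in\Gamma}\mu_a\ge\binom{|\Gamma|}2$. Hence
\begin{equation}\label{eq:groups}
\sum_{a\in\mathcal S}\Big(\frac{g-1}2-\mu_a\Big)\le\sum_\Gamma\frac{|\Gamma|(g-|\Gamma|)}2\le\frac{g^2}8.
\end{equation}

\emph{4) Comparing $\mu_a$ with $L_a$.} Let $\tilde R\le R_a$ count only the positions $b\in\Gamma$. Given the array, its mean is $\mu_a''/B$. It is at most $|(G\cap\Gamma)\setminus\{a\}|$, a sum of independent indicators with mean at most $g/B\le1$. Its second moment is therefore at most $2g/B$. Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$,
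\[
B\,\E[1-e^{-tR_a}\mid\text{array}]\ge t\mu_a''-t^2g.
\]
Checking $I=0$ and $I=1$ separately shows that
\[
1-e^{-t(I+R)}\ge(1-e^{-t})I+e^{-t}(1-e^{-tR}).
\]
By step 2, $B\,\E[I\mid V_a]\ge\E[\mu_a'\mid V_a]$ on $\{a\in\mathcal S\}$. We also have $1-e^{-t}\ge te^{-t}\ge t-t^2$ and $\mu_a\le g$. Combining these bounds gives, on $\{a\in\mathcal S\}$,
\[
B\,\E[1-e^{-tY}\mid V_a]\ge t\,\E[\mu_a\mid V_a]-2t^2g.
\]
By \eqref{eq:chern} and $\ln x\le x-1$, the left side is at most $t(m-1)+2L_a$. Divide by $t$ and take the infimum over rational $t>0$:
\[
\E[\mu_a\mid V_a]\le m-1+4\sqrt{gL_a}\qquad\text{on }\{a\in\mathcal S\}.
\]
Taking expectations in \eqref{eq:groups} and using $|\Omega|=BH$ proves \eqref{eq:key}.
\end{IEEEproof}

Assume now that $m\ge80$ and $B\ge8m$. We split $BH\,\E q=BH\,\E e^{-L}$ over three events that cover all values of $L$.

\emph{Case 1: $L\le m/320$.} Take $g=4m+80$, so that $g\le5m\le B$. We claim that
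\[
4\sqrt{5mL}\le40+m(1-e^{-L}).
\]
For $L\le1$ this follows from $4\sqrt{5mL}\le40+mL/2$ and $1-e^{-L}\ge L/2$. For $1<L\le m/320$, the left side is at most $m/2\le m(1-e^{-L})$. Thus $g/2-m-4\sqrt{gL}\ge mq$. By \eqref{eq:key}, this event contributes at most $g^2/(8m)\le2m+90$.

\emph{Case 2: $m/320<L\le B/1024$.} For $0\le\ell\le B/1024$, take $g=\max\{8m,\lceil1024\ell\rceil\}\le B$. On $\{L\le\ell\}$ the integrand in \eqref{eq:key} is at least $g/4$, so
\[
BH\,\Pb(L\le\ell)\le g/2\le4m+512\ell+1.
\]
The part of this case with $r<L\le r+1$, for an integer $r\ge0$, is empty unless $m<320(r+1)$. Taking $\ell=\min\{r+1,B/1024\}$, it contributes at most $1793(r+1)e^{-r}$. The sum over $r$ is a universal constant.

\emph{Case 3: $L>B/1024$.} Let $p=\Pb(Y=0\mid V)$. We claim that $\sqrt q\le4p$. This is clear if $p\ge1/4$. If $p=0$, then $X\ge B$ and $q=0$. Otherwise, \eqref{eq:chern} with $e^{-t}=p$ gives
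\[
q\le p^{-m/2}(2p)^{B/2}\le(4p)^{B/4}\le(4p)^2.
\]
So in this case $q\le4p\,e^{-B/2048}$. Lemma~\ref{lem:single} gives $\E p\le1/H$, and the contribution is at most $4Be^{-B/2048}\le c$.

The three cases prove \eqref{eq:main} for $m\ge80$ and $B\ge8m$. With the previous two subsections, \eqref{eq:main} holds for all $B$ when $m\ge80$. Since $\FA$ is nondecreasing in $m$, increasing $c_0$ by $160$ covers $m<80$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:md}}\label{app:md}

The condition on $\alpha$ ensures $B\le\lfloor n/h\rfloor$. If $\alpha H\ge1$, Th.~\ref{th:fa} gives $\FA\le m/H\le\alpha$. Otherwise \eqref{eq:main} and \eqref{eq:one} give $\FA\le c_1/(BH)\le\alpha$.

Let $\tau_i$ be the threshold of the operating point for run $i$. With probability at least $1-B\beta_0$, an attack scores at least $\tau_i$ in every run. On this event, $X$ is at most the number of left-out samples that score at least the threshold of their own run. This number has mean at most $BH\alpha_0$, because fold $i$ is independent of $(s_i,\tau_i)$. By Markov's inequality,
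\[
\MD\le B\beta_0+BH\alpha_0/m.
\]
If $\alpha H\ge1$, then $B=1$ and $m\ge\alpha H/2$. Otherwise $m=1$ and $B\le2c_1/(\alpha H)$. Both cases give \eqref{eq:md}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

We use three instances. In each, all cells have the same laws, the score takes values in $\{0,1\}$, and the threshold is $1$. The learner sees $C-H$ samples and the test sees $C$.

\subsection{A Fixed Score}

This is a standard two-point argument. Let $z\in\{0,1\}$, $s(j,z)=z$ and $P=\delta_0$. With $Q=\beta_0\delta_0+(1-\beta_0)\delta_1$, the learner has operating point $(0,\beta_0)$. Every test of level $\alpha$ has
\begin{equation}\label{eq:i1}
\MD\ge\beta_0(1-\alpha)\ge\beta_0/2.
\end{equation}

With $Q=\delta_1$, the operating point is $(0,0)$. The test must also have level $\alpha$ under the Bernoulli law with mean $1/(C+1)$. Under that law, the data are all $0$ and the new observation is $1$ with probability at least $1/(e(C+1))$. Hence $1-\MD\le e(C+1)\alpha$, which is the last claim of the theorem.

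\subsection{A Feature That Is Absent by Chance}

Put $\theta=4e(H+1)\alpha$ and suppose that $\theta\le1/4$. Let
\[
x=\frac1{H+1},\qquad M=\big\lceil\theta(1-x)^{-(C-H)}\big\rceil.
\]
The observation space is $\{0,1\}^M\cup\{*\}$. Under $P^0$, the $M$ coordinates are independent Bernoulli variables with mean $x$. For $r\in[M]$, let $P^r$ and $Q^r$ be $P^0$ conditioned on $z_r=0$ and on $z_r=1$, respectively.

Call a coordinate \emph{absent} from a set of samples if none of them has a $1$ there. The learner always alarms on $*$. If exactly one coordinate $r$ is absent from its training set, it also alarms on $\{z_r=1\}$. It raises no other alarms.

Under $P^r$, coordinate $r$ is always absent, so the learner has no false alarms. It misses an attack from $Q^r$ only if a second coordinate is absent. This has probability at most $(M-1)(1-x)^{C-H}\le\theta$.

Take a test of level $\alpha$, and let $\beta_r$ be its MD probability under $(P^r,Q^r)$. We bound its FA probability under $P^0$ from below. Let $\mathcal E_r$ be the event that $r$ is absent from $\mathcal D$ and the new observation has $z_r=1$. It has probability $x(1-x)^C$. Given $\mathcal E_r$, the data are i.i.d.\ from $P^r$, the new observation is an independent draw from $Q^r$, and a second coordinate is absent with probability at most $\theta$. The events ``$\mathcal E_r$ holds and no other coordinate is absent'' are disjoint. Therefore
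\[
\alpha\ge x(1-x)^C\sum_{r=1}^M(1-\beta_r-\theta).
\]
If every $\beta_r$ were below $1/2$, the right side would exceed
\[
\frac{Mx(1-x)^C}4\ge\frac{\theta x(1-x)^H}4\ge\frac\theta{4e(H+1)}=\alpha.
\]
So $\beta_r\ge1/2$ for some $r$.

For this $r$, put $\rho=\min\{1,\beta_0/\theta\}$, $P=P^r$ and $Q=\rho Q^r+(1-\rho)\delta_*$. The learner has operating point $(0,\beta_0)$, while the test has
\[
\MD\ge\frac\rho2\ge\min\Big\{\frac12,\frac{\beta_0}{44\,\alpha H}\Big\}.
\]
Here $\alpha H<1$. If instead $\theta>1/4$, then $1/(\alpha H)<87$, and we use \eqref{eq:i1}. In either case, one of the two learners forces
\begin{equation}\label{eq:i2}
\MD\ge\frac1{174}\min\Big\{1,\ \beta_0\max\Big\{1,\frac1{\alpha H}\Big\}\Big\}.
\end{equation}

\subsection{A Rare Witness}

Suppose $\alpha_0>0$. Put $\eta=\min\{1,\alpha_0/\alpha\}/4$ and $M=\lceil1/\eta\rceil$, and define $x$ by $(1-x)^{C-H}=\eta$. The observation space is $\{0\}\cup[M]\cup\{w_1,\dots,w_M\}$. Let $P^0$ spread mass $2\alpha$ uniformly on $[M]$ and put the rest on $0$. Let
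\[
P^r=(1-x)P^0+x\delta_{w_r},\qquad Q^r=\delta_r.
\]
If the training set contains no witness $w_r$, the learner alarms on all of $[M]$. Otherwise it alarms on those $r$ whose witness is present. Under $(P^r,Q^r)$ it never misses, and its FA probability is at most $2\alpha(\eta+1/M)\le\alpha_0$.

A test of level $\alpha$, given data from $P^0$, alarms on some $r\in[M]$ with probability at most $1/2$, averaged over the cells. Under $P^r$, the dataset contains no witness with probability $(1-x)^C=\eta^{n/(n-h)}$, and it is then distributed as under $P^0$. Since $n/(n-h)\le2$,
\begin{equation}\label{eq:i3}
\MD\ge\frac12\eta^{\frac n{n-h}}\ge\frac1{32}\min\Big\{1,\Big(\frac{\alpha_0}\alpha\Big)^{\frac n{n-h}}\Big\}.
\end{equation}

Choosing the learner that gives the larger of \eqref{eq:i2} and \eqref{eq:i3} proves the theorem. \hfill$\blacksquare$

\end{document}
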